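# Exact Targeted Causal Reductions Are Linear in the Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a flexible learner find several perfectly consistent explanations of the same simulated phenomenon? Targeted Causal Reduction (TCR) explains a target variable by a few high-level causes learned from shift interventions. Its uniqueness guarantees so far require either a linear Gaussian system, or a single cause with a linear Gaussian high-level model. We classify exact reductions with any number of causes and with arbitrary measurable maps, cause distributions and high-level mechanism. If the noise at the intervened nodes has a Gaussian component, however small, exactness on a set of shifts of positive measure forces the intervention map to be affine. For a broad class of nonlinear models with state-dependent noise, each cause must also be a linear combination of the low-level innovations. This gives uniqueness, necessary and sufficient conditions for existence, and a graphical description of the finest reduction. For linear models we also determine the exact number of generic interventions needed, which is one when no noise term is Gaussian.

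## 1 INTRODUCTION

A simulator may contain thousands of variables when its user cares about a single outcome. Kekić, Schölkopf and Besserve (2024) introduced TCR for this situation. The method perturbs the simulator and learns a small causal model of the outcome that responds in the same way. Such an explanation is informative only if the simulator determines it.

Their main theorem (Prop. 3.4) gives this guarantee for linear Gaussian systems, linear reduction maps and an affine high-level mechanism. The exact one-cause reduction exists and is unique, and a no-cancellation condition is used to obtain uniqueness with the maximal number of causes.

The strongest extension we know of is by Kekić et al. (2025, Props. 4.1 and 4.2). They allow nonlinear maps and additive noise models whose noise density has a zero-free Fourier transform. They prove uniqueness for one cause, assuming a linear Gaussian high-level model, an unconfounded target, and exactness for every shift. They also construct a family of exact reductions, and remark that they do not expect it to be exhaustive.

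This paper describes all exact reductions, with no parametric restriction on the reduction.

1. **Classification (Theorem 3.3).** Under the noise assumptions of Sec. 3.1, exact reductions are affine functions of the shifts and of the innovations. Uniqueness needs only local interventions and tolerates confounding with the target. For unconfounded targets we obtain an exact criterion for existence.
2. **Finest reduction (Proposition 3.6).** For nonlinear models with independent additive noise and no cancellations, the finest causes correspond to the connected components of an explicit graph.
3. **Number of interventions (Proposition 3.7).** In the linear one-cause problem, the number of generic interventions needed is set by the number of *Gaussian* noise terms.

Further related work is in App. A, proofs are in App. B, and counterexamples that delimit the assumptions are in App. C.

## 2 BACKGROUND

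### 2.1 Shift interventions

**Notation.** We write $\sim$ for equality in law and $\iota=\sqrt{-1}$. The matrix $P_S$ sets the coordinates outside $S$ to zero. All maps are Borel. For functions on $\mathbb R^d$ that arise in our results, "depends only on $x_S$" is meant up to a Lebesgue null set.

The low-level model is a structural causal model (SCM) with variables $X$. A known target $Y=\tau_0(X)$ is computed from the nodes in a set $\pi(0)$. A set $\Omega$ of $d$ other nodes is intervened on: the shift $\mathbf i\in\mathbb R^d$ adds $\mathbf i_l$ to the structural equation of node $l\in\Omega$. The resulting variables are $X^{(\mathbf i)}$ and $Y^{(\mathbf i)}$.

### 2.2 Targeted reductions

An *$n$-cause reduction* has three ingredients:

- an *alignment*, that is, disjoint node sets $\pi(1),\dots,\pi(n)$ outside $\pi(0)$;
- real-valued maps $\tau_k$ of $x_{\pi(k)}$ and $\omega_k$ of $\mathbf i_{\pi(k)\cap\Omega}$, collected in $\tau=(\tau_1,\dots,\tau_n)$ and $\omega=(\omega_1,\dots,\omega_n)$;
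- a high-level SCM $Z_k:=R_k+\mathbf j_k$, $Y:=f(Z,R_0)$, with independent $R_0,\dots,R_n$ and high-level shift $\mathbf j\in\mathbb R^n$.

The maps and the laws of the $R_k$ are arbitrary. Put $R=(R_1,\dots,R_n)$ and $K(B\mid z)=P(f(z,R_0)\in B)$. The reduction is *exact at $\mathbf i$* if

$$\tau(X^{(\mathbf i)})\sim R+\omega(\mathbf i),\tag{1}$$

$$P\big(Y^{(\mathbf i)}\in B\mid \tau(X^{(\mathbf i)})\big)=K\big(B\mid\tau(X^{(\mathbf i)})\big)\quad\text{a.s., for all Borel }B.\tag{2}$$

**Definition 2.1.** A reduction is *exact* if it is exact on a set $\mathcal I\subset\mathbb R^d$ of positive Lebesgue measure. It is *proper* if, for each $k$, the map $\omega_k$ is not constant on $\mathcal I$ and the high-level law of $Y$ differs between two shifts that differ only in $\mathbf j_k$.

The TCR consistency loss vanishes precisely when (1) and (2) hold almost surely under the intervention prior. Zero loss therefore implies exactness for every prior with a density, wherever it is supported.

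Properness excludes idle causes. For an affine mechanism $Y:=\alpha^\top Z+\beta+R_0$, its second requirement says that every $\alpha_k\ne0$.

Uniqueness is always meant up to null sets and *affine rescaling*: $\tau_k$ and $\omega_k$ may be multiplied by a common nonzero number, and constants may be added to them.

## 3 THEORETICAL ANALYSIS

### 3.1 Low-level models

**Assumption 3.1 (Gaussian component).** There is a map $\Phi$ such that $X^{(\mathbf i)}\sim\Phi(W,G+\mathbf i)$ for all $\mathbf i$, where $G\sim\mathcal N(0,\sigma^2I_d)$, $\sigma>0$, is independent of $W$.

This holds if the intervened equations contain additive Gaussian noise independent of the remaining noise $W$. Cycles, confounding, feedback from the target and unintervened variables are all allowed. The double-well simulation of Kekić et al. (2024) is an example.

To identify $\tau$ we use a second assumption.

**Assumption 3.2 (Sequential noise).** The set $\Omega$ contains all nodes outside $\pi(0)$ and splits into blocks $\Omega_1,\dots,\Omega_T$ such that

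$$X_{\Omega_t}:=g_{\Omega_t}(X_{\Omega_{\le t}})+e_t(X_{\Omega_{<t}},U_t)+\mathbf i_{\Omega_t},\qquad Y=\eta(X_\Omega,U_0),$$

with $U_1,\dots,U_T$ independent. Moreover:

1. For each $t$ and each past $x_{\Omega_{<t}}$, the map $x_{\Omega_t}\mapsto x_{\Omega_t}-g_{\Omega_t}(x_{\Omega_{\le t}})$ is bijective. The *innovation map* $r(x)=x-g(x)$ and its inverse preserve Lebesgue null sets.
2. For each $t$ and each past, $e_t(x_{\Omega_{<t}},U_t)$ has a density, and its characteristic function has no real zeros.
3. These noise terms have mean zero.

Let $e(x,U)\in\mathbb R^d$ stack the noise terms with the state frozen at $x$. The noise is *additive* if $e$ does not involve $x$. The target is *unconfounded* if $U_0$ is independent of $(U_1,\dots,U_T)$.

Condition 1 is automatic for acyclic models. Condition 3 is a normalization when means exist. With $T=1$ we get additive noise models that may have cycles and dependent noise. Taking time steps as blocks, Euler–Maruyama schemes with uniformly elliptic, state-dependent diffusion satisfy both assumptions.

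**Response subspace.** The directions along which shifts never affect the target form a linear subspace. Its orthogonal complement is the *response subspace*

$$\mathcal C=\big\{u\in\mathbb R^d:\ Y^{(\mathbf i+\lambda u)}\sim Y^{(\mathbf i)}\text{ for all }\mathbf i\in\mathbb R^d,\ \lambda\in\mathbb R\big\}^\perp .$$

It depends only on the low-level model and the target.

### 3.2 Identifiability results

Given $a_1,\dots,a_n\in\mathbb R^d$, let $\Lambda$ be the matrix with rows $a_k^\top$.

**Theorem 3.3 (Classification).** Let Assumption 3.1 hold.

**(a)** Every exact reduction satisfies $\omega(\mathbf i)=\Lambda\mathbf i+\mathrm{const}$ on $\mathcal I$, with $a_k$ supported in $\pi(k)$. If $\omega$ is extended by this formula, the reduction is exact at every $\mathbf i\in\mathbb R^d$. Moreover $\mathcal C\subset\operatorname{span}(a_1,\dots,a_n)$, and for a proper reduction

$$\mathbb R\,a_k=P_{\pi(k)}\mathcal C\ne\{0\}\qquad(k=1,\dots,n).\tag{3}$$

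**(b)** If Assumption 3.2 also holds, then every exact reduction satisfies

$$\tau(x)=\Lambda\,r(x)+\mathrm{const}\quad\text{for almost every }x,\tag{4}$$

together with the following conditions.

- **(E1)** Each $a_k^\top g(x)$ depends only on $x_{\pi(k)}$.
- **(E2)** The law of $\Lambda e(x,U)$ is the same product measure on $\mathbb R^n$ for almost every $x$.

In particular, a proper exact reduction is determined by its alignment, and there is at most one proper exact one-cause reduction.

**(c)** Suppose in addition that the target is unconfounded, and let the $a_k$ be supported in disjoint sets $\pi(k)$. Then $\tau=\Lambda r$ and $\omega(\mathbf i)=\Lambda\mathbf i$ are the maps of an exact reduction with alignment $\pi$ if and only if (E1), (E2) and the following condition hold.

- **(E3)** In the unintervened model, $Y$ and $X_\Omega$ are independent given $\Lambda r(X_\Omega)$.

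For additive noise, (E3) is equivalent to $\mathcal C\subset\operatorname{span}(a_1,\dots,a_n)$.

Linearity of $\omega$, a hypothesis in linear TCR, is thus a consequence of exactness. The only nonlinearity that $\tau$ can contain is that of the low-level mechanisms $g$. Since (3) does not involve $\mathcal I$, even priors with disjoint supports select the same reduction for a given alignment.

**One cause.** By (c), an additive noise model with unconfounded target has a proper exact one-cause reduction if and only if $\dim\mathcal C=1$. The target then depends on $X_\Omega$ only through a single index $a^\top(X_\Omega-g(X_\Omega))$. The examples of Kekić et al. (2025, Prop. 4.2) have this structure, and the theorem shows that it is necessary under our noise assumptions.

**The linear Gaussian case.** Consider the model of Kekić et al. (2024),

$$X:=AX+U+\mathbf i,\qquad A=\begin{bmatrix}A_{00}&A_{0\Omega}\\0&A_{\Omega\Omega}\end{bmatrix},\qquad Y=\bar\tau_0^\top X_{\pi(0)},\tag{5}$$

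with $I-A$ invertible. Here $Y^{(\mathbf i)}=Y^{(0)}+w^\top\mathbf i$, where

$$w=(I-A_{\Omega\Omega})^{-\top}A_{0\Omega}^\top(I-A_{00})^{-\top}\bar\tau_0 .$$

Hence $\mathcal C=\mathbb Rw$. For $w\neq0$ and nondegenerate Gaussian $U$, equations (3) and (4) return their solution $\bar\omega_1=w$, $\bar\tau_1=(I-A_{\Omega\Omega})^\top w$. It is now unique among all proper measurable one-cause reductions.

Uniqueness also survives a feedback block $A_{\Omega0}\ne0$, provided $I-A_{00}$ is invertible. Eliminating $X_{\pi(0)}$ then gives an instance of Assumption 3.2 with a confounded target.

**Example 3.4 (Nonlinear chain).** Let $X_1:=U_1+\mathbf i_1$ and $X_2:=\sin X_1+U_2+\mathbf i_2$, with independent standard Gaussian noises.

If $Y:=X_1+X_2-\sin X_1+U_0$, then $\mathcal C=\mathbb R(1,1)^\top$, and the unique one-cause reduction is $x_1+x_2-\sin x_1$.

If $Y:=X_2+U_0$, then $\mathbb EY^{(\mathbf i)}=e^{-1/2}\sin \mathbf i_1+\mathbf i_2$, so $\mathcal C=\mathbb R^2$. By (a), the two nodes must belong to different causes, which violates (E1). No exact reduction exists, however expressive the maps.

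Without a Gaussian component, uniqueness persists for affine mechanisms if almost all shifts are available.

**Proposition 3.5.** Let Assumption 3.2 hold, with Condition 3 omitted, and let the target be unconfounded. Consider reductions that are exact at almost every $\mathbf i\in\mathbb R^d$ and have an affine mechanism with all $\alpha_k\neq0$. Such a reduction is determined by its alignment, and at most one has a single cause.

This extends Prop. 4.1 of Kekić et al. (2025) to several causes, non-additive noise and non-Gaussian high-level models.

### 3.3 The finest reduction

It remains to identify the alignment. Let $S\subset\Omega$ be the union of the supports of the vectors in $\mathcal C$.

We say that there are *no cancellations* if some $c\in\mathcal C$ with support $S$ has the following property. For every $j\in\Omega$ and $B\subset S\setminus\{j\}$, the sum $\sum_{l\in B}c_lg_l$ depends on $x_j$ whenever one of its terms does.

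In model (5), this says that for each $j$, no nonempty subfamily of the nonzero numbers $w_lA_{lj}$, $l\in\Omega\setminus\{j\}$, sums to zero.

Define an undirected graph on $\Omega$ by joining $j$ to $l\in S\setminus\{j\}$ whenever $g_l$ depends on $x_j$. Let $Q_1,\dots,Q_{n^*}$ be its connected components that meet $S$.

**Proposition 3.6.** Let Assumptions 3.1 and 3.2 hold. Suppose that the noise is additive with independent coordinates, the target is unconfounded, $\mathcal C\ne\{0\}$, and there are no cancellations.

A proper exact reduction exists if and only if $\dim P_{Q_k}\mathcal C=1$ for every $k$. In that case the maximal number of causes is $n^*$, and the $n^*$-cause reduction is unique up to permutation:

$$\tau_k(x)=\sum_{l\in Q_k}c_l\big(x_l-g_l(x)\big),\qquad\omega_k(\mathbf i)=\sum_{l\in Q_k}c_l\,\mathbf i_l .$$

Every proper exact reduction arises by partitioning these causes into groups and summing within each group.

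We exclude cancellations at every node of $\Omega$. The statement of Kekić et al. (2024, Prop. 3.4) excludes them only at nodes in $\operatorname{supp}w$, and Example C.1 shows that this is not enough.

### 3.4 Finitely many interventions

No fixed finite design identifies nonlinear reductions throughout our model class (Example C.4). We therefore return to *linear* reductions, meaning linear $\tau$ and $\omega$ and an affine mechanism with $\alpha\ne0$. Kekić et al. (2024) show that $d$ linearly independent shifts suffice for Gaussian noise. The next result gives the exact number for generic designs and arbitrary independent noise.

**Proposition 3.7.** In model (5), let $U$ have independent, non-constant coordinates, and let $w\neq0$. Let $\Gamma\subset\Omega$ be the set of nodes with Gaussian noise, and put

$$m^*=\begin{cases}\#\Gamma&\text{if }w_\Gamma\ne0,\\ 1&\text{otherwise.}\end{cases}$$

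For $m\ge1$ and almost every $(\mathbf i^1,\dots,\mathbf i^m)$, exactness at $0,\mathbf i^1,\dots,\mathbf i^m$ determines the map $\tau$ of a linear one-cause reduction up to scale if and only if $m\ge m^*$.

Thus $d$ generic interventions are necessary in the Gaussian case. If at most one noise term is Gaussian, a single intervention suffices in every dimension.

## 4 DISCUSSION

A high-level shift can only translate a cause, and Gaussian smoothing makes this a severe constraint. It determines the functional form of exact reductions and extends their validity from small shifts to all shifts. It also shows that for many nonlinear simulators, a larger function class cannot make the consistency loss zero.

**Limitations and future work.** The results concern exact reductions at the population level. Stability under a small positive loss remains open. Identifying $\tau$ requires interventions on all candidate variables, which is already needed in the linear case (Kekić et al., 2024, App. D.4). Proposition 3.6 assumes independent additive noise, and Proposition 3.7 treats a single linear cause.

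# Supplementary Material

## A SUPPLEMENTAL RELATED WORK

Exact transformations are due to Rubenstein et al. (2017), and constructive abstractions to Beckers and Halpern (2019). Massidda et al. (2024) characterize linear abstractions of linear SCMs. Zaghw et al. (2026) determine which reparametrizations preserve all constructive abstractions on given blocks.

Buchholz et al. (2023) and Saengkyongam et al. (2023) obtain affine identifiability in causal representation learning, the latter using a zero-free characteristic function and an analytic density. Both assume injective mixing, whereas a reduction discards information. A classical relative of our rigidity result is the characterization of normality-preserving bijections (Ghosh, 1969).

Several ingredients come from earlier work. Kekić et al. (2025) brought the Fourier condition to TCR and used linear functions of the innovations in their examples. The link between that condition and bounded completeness is classical (see Mattner, 1993). The response subspace is an interventional analogue of the central subspace (Cook, 1998). Taking the logarithm of a zero-free entire function of order two is the device behind Cramér's decomposition theorem. Our use of non-Gaussianity follows the approach of Shimizu et al. (2006).

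## B PROOF OF MAIN TEXT RESULTS

### B.1 Preliminaries

We use the following standard facts.

- **Identity theorem.** An entire function on $\mathbb C^d$ that vanishes on a subset of $\mathbb R^d$ of positive measure is zero.
- **Borel–Carathéodory.** An entire function on $\mathbb C$ whose real part is at most $C(1+|z|^2)$ is a polynomial of degree at most two. Restricting to lines through the origin gives the same statement on $\mathbb C^d$.
- **Wiener's theorem.** If $p\in L^1(\mathbb R^d)$ has a zero-free Fourier transform, $F$ is bounded, and $\int F(v)p(v-\mathbf i)\,dv=0$ for all $\mathbf i$, then $F=0$ almost everywhere.
- **Invariance.** If a function is almost everywhere invariant under each translation from a subspace $N$, it agrees almost everywhere with a function of the projection onto $N^\perp$. This follows from Fubini's theorem.
- **Darmois–Skitovich** (Kagan et al., 1973). If the $U_j$ are independent and the finite sums $\sum_j\rho_jU_j$ and $\sum_ju_jU_j$ are independent, then $U_j$ is Gaussian or constant whenever $\rho_ju_j\ne0$.

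### B.2 Proof of Theorem 3.3

**Overview.** Expectations are entire functions of the shift (Lemma B.1). Their growth forces $\omega$ to be affine (Lemma B.2). Deconvolving the noise block by block then recovers $\tau$ (Lemma B.3).

**Lemma B.1.** Under Assumption 3.1, for bounded $F$ the function $M_F(\mathbf i)=\mathbb EF(X^{(\mathbf i)})$ extends to an entire function with

$$|M_F(u+\iota y)|\le\|F\|_\infty\, e^{|y|^2/2\sigma^2}\qquad(u,y\in\mathbb R^d).$$

*Proof.* Put $\bar F(v)=\mathbb EF(\Phi(W,v))$ and $\gamma(z)=(2\pi\sigma^2)^{-d/2}\exp(-\sum_lz_l^2/2\sigma^2)$. For real $z$ we have $M_F(z)=\int\bar F(v)\gamma(v-z)\,dv$. Since

$$|\gamma(v-u-\iota y)|=\gamma(v-u)\,e^{|y|^2/2\sigma^2},$$

the integral converges locally uniformly on $\mathbb C^d$ and obeys the bound. ∎

**Lemma B.2.** Under Assumption 3.1, let $h$ be real-valued. Suppose that $h(X^{(\mathbf i)})\sim R+\omega(\mathbf i)$ on a set $\mathcal I$ of positive measure, for a real random variable $R$ and a real function $\omega$. Then $\omega$ is affine on $\mathcal I$.

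*Proof.* Let $\varphi$ be the characteristic function of $R$, and choose $\delta>0$ such that $\varphi$ has no zero in $[-\delta,\delta]$. For $|s|\le\delta$, put $F_s=M_{\exp(\iota sh)}/\varphi(s)$. This function is entire and equals $e^{\iota s\omega}$ on $\mathcal I$.

Thus $F_sF_{-s}=1$ on $\mathcal I$, and hence on $\mathbb C^d$. So $F_s$ has no zeros, and $F_s=e^{\iota Q}$ for an entire $Q$. Lemma B.1 gives

$$\operatorname{Re}\big(\iota Q(u+\iota y)\big)\le-\log|\varphi(s)|+\frac{|y|^2}{2\sigma^2}.\tag{6}$$

By Borel–Carathéodory, $Q$ is a polynomial of degree at most two.

On $\mathbb R^d$ we have $F_{-s}=\overline{F_s}$, so $|F_s|=1$ and $Q$ is real there. Therefore $Q(z)=z^\top Hz+b_s^\top z+\theta_s$ with real coefficients and symmetric $H$. The left side of (6) equals $-2u^\top Hy-b_s^\top y$. It is bounded above in $u$ for every $y$, so $H=0$. We conclude that

$$e^{\iota s\omega(\mathbf i)}=e^{\iota(b_s^\top\mathbf i+\theta_s)}\qquad(\mathbf i\in\mathcal I,\ |s|\le\delta).$$

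Take $s=\delta/q$ for an integer $q\ge1$, raise this identity to the power $q$, and compare it with the case $s=\delta$. The function $\exp(\iota(qb_{\delta/q}-b_\delta)^\top\mathbf i)$ is then constant on $\mathcal I$. By the identity theorem, $qb_{\delta/q}=b_\delta$.

With $a=b_\delta/\delta$, the function $\exp\big(\iota(\delta/q)(\omega(\mathbf i)-a^\top\mathbf i)\big)$ is therefore constant on $\mathcal I$. Any two values of $\omega(\mathbf i)-a^\top\mathbf i$ on $\mathcal I$ differ by an element of $(2\pi q/\delta)\mathbb Z$ for every $q$, so they are equal. ∎

**Proof of (a).** Apply Lemma B.2 to each coordinate of (1). This gives $\omega(\mathbf i)=\Lambda\mathbf i+\mathrm{const}$ on $\mathcal I$, and we absorb the constant into $R$.

Let $j\in\Omega\setminus\pi(k)$. By Fubini's theorem, $\mathcal I$ contains two points that differ only in coordinate $j$. The map $\omega_k$ takes the same value at both, so $(a_k)_j=0$.

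With $\varphi_R$ the characteristic function of $R$, equation (1) now reads

$$\mathbb E\,e^{\iota s^\top\tau(X^{(\mathbf i)})}=\varphi_R(s)\,e^{\iota s^\top\Lambda\mathbf i}\qquad(s\in\mathbb R^n).\tag{7}$$

Both sides are entire in $\mathbf i$, so (7) holds for all $\mathbf i$. Equation (2) says that $M_F(\mathbf i)=0$ for all functions

$$F=1_D(\tau)\,\big(1_B(\tau_0)-K(B\mid\tau)\big),$$

with $D$ and $B$ Borel. These identities also extend from $\mathcal I$ to $\mathbb R^d$. Hence the reduction is exact everywhere.

The law of $Y^{(\mathbf i)}$ is therefore the high-level law of $Y$ under $\mathbf j=\Lambda\mathbf i$. It follows that $\ker\Lambda\subset\mathcal C^\perp$, that is, $\mathcal C\subset\operatorname{span}(a_1,\dots,a_n)$. Because the supports are disjoint, $P_{\pi(k)}\mathcal C\subset\mathbb Ra_k$.

Now let the reduction be proper. The $a_k$ are nonzero and orthogonal. So $\Lambda$ is onto, and moving $\mathbf i$ along $a_k$ changes only $\mathbf j_k$. Properness then gives $a_k\notin\mathcal C^\perp$. Some $c\in\mathcal C$ thus has $c^\top a_k\ne0$, and so $P_{\pi(k)}c\ne0$. This proves (3). ∎

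**The innovation density.** Under Assumption 3.2, $r$ is a block-triangular Borel bijection. Hence $x_{\Omega_{<t}}$ is a Borel function of the first $t-1$ blocks of $v=r(x)$. Abbreviate $v_{\Omega_t}$ by $v_t$, and likewise for other vectors. Then $V^{(\mathbf i)}=r(X_\Omega^{(\mathbf i)})$ has density

$$p_{\mathbf i}(v)=\prod_{t=1}^Tp_t(v_t-\mathbf i_t\mid v_{<t}),$$

where $p_t$ is a jointly measurable version of the noise density. Let $\hat p_t$ be the corresponding characteristic function. The product

$$\psi(\xi\mid v)=\prod_t\hat p_t(\xi_t\mid v_{<t})$$

is the characteristic function of $e(r^{-1}(v),U)$, and it never vanishes.

**Lemma B.3.** Assume Conditions 1 and 2 of Assumption 3.2. For bounded $F$, $\zeta\in\mathbb C$ and $\xi\in\mathbb R^d$, the following are equivalent:

1. $\mathbb EF(V^{(\mathbf i)})=\zeta e^{\iota\xi^\top\mathbf i}$ for almost every $\mathbf i$;
2. $F(v)\,\psi(\xi\mid v)=\zeta e^{\iota\xi^\top v}$ for almost every $v$.

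In that case the first identity holds for every $\mathbf i$.

*Proof.* Assume the second statement. Then, almost everywhere,

$$F(v)\,p_{\mathbf i}(v)=\zeta\prod_t\frac{e^{\iota\xi_t^\top v_t}\,p_t(v_t-\mathbf i_t\mid v_{<t})}{\hat p_t(\xi_t\mid v_{<t})}.$$

The left side is integrable, so we may integrate in the order $v_T,\dots,v_1$. Block $t$ contributes $e^{\iota\xi_t^\top\mathbf i_t}$. This gives the first identity for every $\mathbf i$.

We prove the converse by induction on $T$. For $T=1$, consider the bounded function $F(v)-\zeta e^{\iota\xi^\top v}/\hat p_1(\xi)$. Its integral against $p_1(v-\mathbf i)$ vanishes for almost every $\mathbf i$, and by continuity of translation in $L^1$ for every $\mathbf i$. By Wiener's theorem the function is zero almost everywhere.

For $T>1$, let primes denote blocks $2,\dots,T$, and define the bounded function

$$F_1(v_1,\mathbf i')=\int F(v_1,v')\prod_{t\ge2}p_t(v_t-\mathbf i_t\mid v_{<t})\,dv'.$$

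For almost every $\mathbf i'$, the case $T=1$ applies to $F_1(\cdot,\mathbf i')$ and gives

$$F_1(v_1,\mathbf i')=\frac{\zeta e^{\iota\xi_1^\top v_1}}{\hat p_1(\xi_1)}\;e^{\iota\xi'^\top\mathbf i'}\quad\text{for almost every }v_1 .$$

By Fubini's theorem, for almost every $v_1$ this holds for almost every $\mathbf i'$. For each such $v_1$, apply the induction hypothesis to $F(v_1,\cdot)$ and the remaining $T-1$ kernels. This yields the second statement. ∎

**Proof of (b).** Put $h=\tau\circ r^{-1}$. By (7), Lemma B.3 applies with $F=e^{\iota s^\top h}$, $\xi=\Lambda^\top s$ and $\zeta=\varphi_R(s)$. It gives

$$e^{\iota s^\top(h(v)-\Lambda v)}\,\psi(\Lambda^\top s\mid v)=\varphi_R(s).$$

Outside one null set of $v$, this holds for all $s\in\mathbb Q^n$, and by continuity for all $s$. Hence, for almost every $x$,

$$\tau(x)-\Lambda r(x)+\Lambda e(x,U)\sim R.\tag{8}$$

The left side is integrable and $e(x,U)$ is centered. Taking means gives $\tau(x)=\Lambda r(x)+\mathbb ER$, which is (4).

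Equation (8) then gives $\Lambda e(x,U)\sim R-\mathbb ER$, which is (E2). Also, $a_k^\top g(x)=a_k^\top x-\tau_k(x)+\mathbb ER_k$ almost everywhere, which gives (E1).

Equations (3) and (4) show that the alignment determines a proper reduction. For $n=1$, part (a) gives $\mathbb Ra_1=\mathcal C$ whatever the alignment. ∎

**Proof of (c).** Put $\kappa(B\mid v)=P\big(\eta(r^{-1}(v),U_0)\in B\big)$. Since the target is unconfounded, $\kappa$ is the conditional law of $Y^{(\mathbf i)}$ given $V^{(\mathbf i)}$ for every $\mathbf i$. By Assumption 3.1, the laws of the $V^{(\mathbf i)}$ all have the same null sets.

*Necessity.* Conditions (E1) and (E2) follow from (b). Taking expectations in (2) shows that $\kappa(B\mid v)-K(B\mid\Lambda v)$ has mean zero under every shift. By Lemma B.3 with $\zeta=0$, it vanishes almost everywhere. This implies (E3).

*Sufficiency.* By (E1), each $a_k^\top r$ has a version that is a function of $x_{\pi(k)}$. Take this version as $\tau_k$.

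Let $R$ have the product law in (E2), so that $\psi(\Lambda^\top s\mid v)=\varphi_R(s)$ almost everywhere. Lemma B.3 with $F(v)=e^{\iota s^\top\Lambda v}$ gives (7), and hence (1), for every $\mathbf i$.

Let $K$ be the conditional law of $Y^{(0)}$ given $\Lambda V^{(0)}$. It can be realized as $f(z,R_0)$ using conditional quantiles and a uniform $R_0$. By (E3),

$$\kappa(B\mid V^{(\mathbf i)})=K(B\mid\Lambda V^{(\mathbf i)})\quad\text{a.s.}\tag{9}$$

holds for $\mathbf i=0$. Since the null sets agree, it holds for every $\mathbf i$. This gives (2).

*Additive noise.* Here $V^{(\mathbf i)}=V^{(0)}+\mathbf i$. If (E3) holds, then (9) shows that the law of $Y^{(\mathbf i)}$ depends only on $\Lambda\mathbf i$, so $\ker\Lambda\subset\mathcal C^\perp$.

Conversely, suppose that $\ker\Lambda\subset\mathcal C^\perp$, and let $u\in\ker\Lambda$. The function $\kappa(B\mid v+u)-\kappa(B\mid v)$ has mean zero under every shift, so it vanishes almost everywhere by Lemma B.3. By the invariance fact, $\kappa(B\mid v)$ is almost everywhere a function of $\Lambda v$. This gives (E3). ∎

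### B.3 Proof of Proposition 3.5

The necessity argument in (c) uses only Lemma B.3 and exactness at almost every shift. Apply it with $\tau\circ r^{-1}$ in place of $\Lambda$, and with $B$ ranging over half-lines with rational endpoints. For almost every $x$, it shows that $\kappa(\cdot\mid r(x))$ is the law of $\alpha^\top\tau(x)+\beta+R_0$.

Take a second such reduction, marked by primes. No probability law is invariant under a nonzero translation, so $\alpha^\top\tau-\alpha'^\top\tau'$ is almost everywhere constant. This determines $\tau$ when $n=1$.

For a common alignment, the summands $\alpha_k\tau_k-\alpha_k'\tau_k'$ are functions of disjoint sets of coordinates. By Fubini's theorem, each is almost everywhere constant. In both cases, (1) then shows that $\alpha_k\omega_k-\alpha'_k\omega'_k$ is almost everywhere constant. ∎

### B.4 Proof of Proposition 3.6

**Necessary conditions.** Take a proper exact reduction. Since $c\in\operatorname{span}(a_1,\dots,a_n)$, the sets $\pi(k)$ cover $S$. By (3), each $\pi(k)$ meets $S$, and after rescaling $a_k=P_{\pi(k)}c$.

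Let $j\notin\pi(k)$. By (E1), the sum $\sum_{l\in\pi(k)\cap S}c_lg_l$ does not depend on $x_j$. As there are no cancellations, none of its terms does. Every edge of the graph therefore has both ends in the same $\pi(k)$.

It follows that each of $Q_1,\dots,Q_{n^*}$ lies in a single $\pi(k)$, and each $\pi(k)$ contains at least one of them. Hence $n\le n^*$ and

$$a_k=\sum_{l:\ Q_l\subset\pi(k)}P_{Q_l}c.$$

Together with (4), this proves the grouping statement and uniqueness for $n=n^*$. For $Q_l\subset\pi(k)$, equation (3) gives $P_{Q_l}\mathcal C=\mathbb R\,P_{Q_l}c$, which has dimension one.

**Sufficiency.** Suppose that all these dimensions equal one, and set $\pi(k)=Q_k$ and $a_k=P_{Q_k}c$.

For $l\in Q_k\cap S$, the function $g_l$ depends on no single coordinate outside $Q_k$. By the invariance fact it depends only on $x_{Q_k}$, so (E1) holds. Condition (E2) holds because the noise coordinates are independent. Condition (E3) holds because

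$$\mathcal C\subset\bigoplus_kP_{Q_k}\mathcal C=\operatorname{span}(a_1,\dots,a_{n^*}).$$

Theorem 3.3(c) gives an exact reduction. It is proper because $c^\top a_k=|a_k|^2>0$, so that $a_k\notin\mathcal C^\perp$. ∎

### B.5 Proof of Proposition 3.7

**The set of solutions.** We have $Y^{(\mathbf i)}=w^\top(U_\Omega+\mathbf i)+\varepsilon$, with $\varepsilon$ independent of $U_\Omega$. Rescale so that $\alpha=1$. The cause is then $Z=u^\top(U_\Omega+\mathbf i)$, where $u=(I-A_{\Omega\Omega})^{-\top}\bar\tau_1$. Condition (1) can always be met by taking $\omega(\mathbf i)=u^\top\mathbf i$.

Put $\rho=w-u$. Condition (2) can be met precisely when the residual

$$Y-Z=\rho^\top(U_\Omega+\mathbf i)+\varepsilon$$

is independent of $Z$ and has the same law in all settings. The second requirement means that $\rho^\top\mathbf i^l=0$ for $l=1,\dots,m$.

By Darmois–Skitovich, independence requires $\rho_ju_j=0$ for $j\notin\Gamma$. Given this, the joint characteristic function of the residual and $Z$ at $(s,s')$ is the product of their marginal characteristic functions times $\exp(-ss'\sum_{j\in\Gamma}\sigma_j^2\rho_ju_j)$, where $\sigma_j^2=\operatorname{Var}U_j$. Independence is therefore equivalent to $\rho\in\mathcal D$, where

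$$\mathcal D=\Big\{\rho:\ \rho_j\in\{0,w_j\}\text{ for }j\notin\Gamma,\quad\sum_{j\in\Gamma}\sigma_j^2\rho_j(w_j-\rho_j)=0\Big\}.$$

The last equation defines an ellipsoid in $\mathbb R^\Gamma$ if $w_\Gamma\ne0$, and the single point $0$ otherwise. So $\mathcal D$ is a finite union of smooth manifolds of dimension $m^*-1$. The choice $\rho=0$ is always a solution.

**Case $m\ge m^*$.** Consider the tuples $(\rho,\mathbf i^1,\dots,\mathbf i^m)$ with $\rho\in\mathcal D\setminus\{0\}$ and all $\mathbf i^l\perp\rho$. They form a finite union of manifolds of dimension

$$m^*-1+m(d-1)<md.$$

Their projection onto the space $\mathbb R^{md}$ of designs is a null set. For every other design, $\rho=0$ is the only solution.

**Case $1\le m<m^*$.** Now $w_\Gamma\ne0$ and $m<\#\Gamma$. For almost every design, $w^\top\mathbf i^1\neq0$, and the vector $(\sigma_j^2w_j)_{j\in\Gamma}$ lies outside the span of $\mathbf i^1_\Gamma,\dots,\mathbf i^m_\Gamma$. We can then choose $y$ supported in $\Gamma$, orthogonal to all $\mathbf i^l$, with $\sum_{j\in\Gamma}\sigma_j^2y_jw_j\ne0$. The vector

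$$\rho=\frac{\sum_{j\in\Gamma}\sigma_j^2y_jw_j}{\sum_{j\in\Gamma}\sigma_j^2y_j^2}\;y$$

is a nonzero solution. Since $\rho^\top\mathbf i^1=0\ne w^\top\mathbf i^1$, neither $\rho$ nor $u=w-\rho$ is a multiple of $w$. This is a second reduction. ∎

## C ADDITIONAL THEORY

In the following examples all noise variables are independent, and the $U_l$ are standard Gaussian.

**Example C.1 (Cancellation outside the support).** Let $(\theta_1,\dots,\theta_4)=(1,1,-1,-1)$ and

$$X_5:=U_5+\mathbf i_5,\qquad X_l:=\theta_lX_5+U_l+\mathbf i_l\ \ (l\le4),\qquad Y:=X_1+\dots+X_4+U_0 .$$

Then $w=(1,1,1,1,0)^\top$. Each node of $\operatorname{supp}w$ has a single pathway to $Y$, so no cancellation occurs at these nodes. Nevertheless, both $(X_1+X_3,\,X_2+X_4)$ and $(X_1+X_4,\,X_2+X_3)$ are proper exact reductions.

Both have the maximal number of causes. By (3) and (E1), the $\theta_l$ must sum to zero in each $\pi(k)$ that omits node 5. Their total is zero, so this holds for every $k$. Each cause thus needs at least two of the first four nodes.

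**Example C.2 (No Gaussian component).** Let $W$ have density proportional to $e^{-u}$ on $[0,1]$, and let $B$ be Bernoulli$(1/3)$. Put $X:=W+10B+\mathbf i$ and $Y:=X+U_0$. The noise has a zero-free characteristic function, so Assumption 3.2 holds after centering.

For $|\mathbf i|<1$, both $Z=X$ and $Z=X-10\cdot1\{X>5\}=W+\mathbf i$ are exact, with affine mechanisms. Assumption 3.1 therefore cannot be removed from Theorem 3.3(b).

**Example C.3 (Fourier zeros).** Let $W$ be uniform on $[-\frac12,\frac12]$, and put

$$X_1:=U_1+\mathbf i_1,\qquad X_2:=U_2+W+\mathbf i_2,\qquad Y:=X_1+\cos(2\pi X_2)+U_0.$$

Under every shift, $X_2$ is uniform modulo one. So both $Z=X_1$ and $Z=X_1+\cos(2\pi X_2)$ are exact. They share $\omega(\mathbf i)=\mathbf i_1$, as Theorem 3.3(a) requires, but $\tau$ is not identified.

**Example C.4 (Finite designs).** Fix any finite set of shifts in $\mathbb R^2$, and let $X_l:=U_l+\mathbf i_l$ for $l=1,2$. By Lyapunov's convexity theorem, finitely many nonatomic probability measures have a common set of probability $\frac12$. Let $D$ be such a set for the laws of $X_2$ in the design, and put $Y:=X_1+1_D(X_2)+U_0$.

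Assumptions 3.1 and 3.2 hold, yet both $Z=X_1$ and $Z=X_1+1_D(X_2)$ are exact at every shift of the design.
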